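# The Approximability of Flight Planning with Climb Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Flight Planning Problem asks for a minimum fuel trajectory in a 3D airway network with time-dependent wind, where a climb is possible only below a weight limit. It is NP-hard and is solved in practice by label setting. Assuming constant airspeed and monotone aircraft performance, we prove that label setting exceeds the idealized vertical profile bound $\pi$ by at most $e^{\Lambda}(\mathrm{OPT}-\pi+\delta)$. Here $\Lambda$ measures how fast the wind changes along an optimal route, and $\delta$ is the cost of recovering from a single missed climb. Unless P = NP, no polynomial algorithm improves this bound by a constant factor, for any $\Lambda>0$. The barrier disappears if the limits may be exceeded slightly. On acyclic networks with $m$ arcs and uniformly Lipschitz data, we reach error $\varepsilon$ with tolerance $\varepsilon$ in time $\tilde O(m/\varepsilon^5)$.

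**2012 ACM Subject Classification** Theory of computation → Shortest paths; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** flight planning, label setting, A* algorithm, hardness of approximation, approximation scheme

## 1 Introduction

The Flight Planning Problem (FPP) asks for a trajectory between two airports that burns as little fuel as possible. We study the version of Blanco, Borndörfer, and Maristany de las Casas [5], which has three ingredients.

The *weather* turns the length of a segment into an air distance that depends on the time of entry. The *aircraft performance* gives the fuel needed for this distance as a function of weight and altitude. It also imposes *climb limits*: a climb can be flown only if the aircraft is light enough. The *airway network* is a directed graph whose nodes are waypoints on flight levels. A partial trajectory thus has a state consisting of weight and time, and neither coordinate has a preferred direction. An early aircraft may meet worse wind, and one that has saved fuel may be too heavy for the next climb.

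Practical algorithms nevertheless keep a single label per node. [4] treats flights at constant altitude and introduces super-optimal wind, which gives lower bounds on air distances. [10] observes that Dijkstra's algorithm is almost always optimal in experiments, although the FIFO property fails. [11] develops A* variants for the 3D problem. [5] proves NP-hardness and speeds up the search with a potential derived from an *idealized vertical profile* (IVP). That paper measures solution quality against Dijkstra's algorithm, because the optimum is not available. To our knowledge, no bound on the distance to the optimum has been proved for these algorithms in the 3D setting.

The FPP is also related to two classical problems. For time-dependent shortest paths without the FIFO property, see the hardness results in [15]. For the restricted shortest path problem, the approximation schemes of [8, 13] were accelerated in [3, 2], at the price of a small violation of the budget. [1] recently reached near-linear time in directed graphs for any fixed number of resources. These algorithms assume constant arc data and upper bounds on the resources. In the FPP the arc data depend on the state, and a climb limit is a *lower* bound on the fuel burnt.

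We prove three results. Let $\pi$ be the IVP lower bound at the departure airport and ALG the consumption of the label-setting solution.

1. For constant airspeed and monotone performance (Assumptions 1 and 2),
$$\mathrm{ALG}-\pi\le e^{\Lambda}(\mathrm{OPT}-\pi+\delta).\tag{1}$$
The parameter $\Lambda$ sums the sensitivity of the consumption to time along an optimal route. The parameter $\delta$ is the cost of recovering from one missed climb. It is paid once, however many climbs there are. The proof uses the IVP to show that a label with a good weight cannot be far off in time.

2. Unless P = NP, no polynomial algorithm guarantees (1) with the right-hand side multiplied by a constant below 1. This holds for every $\Lambda>0$, on a single route with a single climb limit. In terms of these parameters, label setting is therefore an optimal polynomial algorithm.

3. If the limits may be exceeded by $\varepsilon$, the network is acyclic, and the data are Lipschitz with a fixed constant (Assumption 3), then error $\varepsilon$ can be reached in time $O(m\varepsilon^{-5}\operatorname{polylog}(m/\varepsilon))$. The algorithm approximates the whole set of reachable states at every node, up to a given time horizon.

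Section 2 contains the model and the hardness result. Section 3 proves (1), and Section 4 presents the approximation scheme.

## 2 The Flight Planning Problem

The nodes of the airway network $G=(V,A)$ are pairs of a waypoint and a flight level. We write $h(v)$ for the level of $v$. An arc is determined by a segment and its two end levels. The airports $v^{DEP}$ and $v^{DEST}$ lie on the lowest level $h_0$. The aircraft departs at time 0 with weight $w^0$, and all weights considered below are at most $w^0$.

An arc $a$ entered with weight $w$ at time $t$ burns $c_a(w,t)>0$ units of fuel and has air distance $d_a(w,t)>0$. The airspeed is constant in all flight phases and scaled to 1, so $d_a(w,t)$ is also the duration. The weight at the head of $a$ is
$$\varphi_a(w,t)=w-c_a(w,t).$$
The arc is *flyable* if $w\le\theta_a(t)$. We put $\underline\theta_a=\inf_t\theta_a(t)$, and call $a$ *limited* unless $\theta_a\equiv\infty$. The functions $c_a$ and $d_a$ are defined above the limit as well.

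▶ **Assumption 1.** *If $w\le w'$, then $0\le c_a(w',t)-c_a(w,t)\le w'-w$.*

In words, a heavier aircraft burns at least as much and remains at least as heavy. Equivalently, $\varphi_a$ is nondecreasing and 1-Lipschitz in $w$.

▶ **Definition 1.** *A* trajectory *is a walk from $v^{DEP}$, with weights and times propagated from $(w^0,0)$. It is* flyable *if all its arcs are. The FPP asks for a flyable trajectory $Q$ to $v^{DEST}$ of minimum consumption $c(Q)$. This minimum is* OPT.

For each segment $e$, let $\ell_e>0$ be a lower bound on the air distance of all arcs over $e$, for example from [4]. Let $D(v)$ be the $\ell$-distance from the waypoint of $v$ to the destination, and let $D=D(v^{DEP})$.

Following [5], let $I(w,h,d)\ge0$ be the consumption of the IVP. This is the least fuel needed to cover distance $d$ in still air, starting with weight $w$ on level $h$ and ending on $h_0$. We put
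$$\pi=I(w^0,h_0,D).$$
A *virtual flight* is a walk whose arcs are evaluated at arbitrary, unrelated times, with the weight propagated as usual and all limits respected. Every flyable trajectory is a virtual flight.

▶ **Assumption 2.**
- i) *A virtual flight from $v$ to $v^{DEST}$ with initial weight $w$ and total air distance $d$ burns at least $I(w,h(v),d)$.*
- ii) *$I$ is nondecreasing in $d$, and there is $r>0$ with $I(w^0,h_0,d)\ge\pi+r(d-D)$ for all $d\ge D$.*

Part i) expresses that wind acts only through air distances. Part ii) is a quantitative form of Assumption 3 in [5]: each extra unit of distance costs at least $r$. We do not assume that the IVP is a step-climb.

We now define the two parameters in (1). Let $Q$ be a flyable trajectory to $v^{DEST}$ with arcs $a_1,\dots,a_k$. Arc $a_j$ runs over segment $e_j$ from $v_{j-1}$ to $v_j$, and the state at $v_j$ is $(w_j^*,t_j^*)$. The nodes over the waypoint of $v_j$ form *position* $j$.

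▶ **Definition 2.** *Let $\lambda_e$ be a Lipschitz constant of $t\mapsto c_a(w,t)$ for all $w$ and all arcs $a$ over $e$. The* wind sensitivity *of $Q$ is $\Lambda(Q)=\sum_j\lambda_{e_j}/r$.*

For the second parameter we freeze the wind at the times of $Q$. For an arc $a$ over $e_j$, write $\varphi_a(u)=\varphi_a(u,t^*_{j-1})$. Consider a pair $(v,u)$ of a node at position $j-1$ and a weight. A *move* from this pair is an arc $a=(v,v')$ over $e_j$ with $u\le\underline\theta_a$. It leads to the pair $(v',\varphi_a(u))$ at position $j$.

▶ **Definition 3.** *Let $\delta\ge0$. A pair $(v,u)$ at position $j$ is* on track *if $v=v_j$ and $u\ge w_j^*-\delta$. It is* recoverable *if $j<k$ and, for every $u'\ge u$, some move from $(v,u')$ leads to a pair that is on track or recoverable. The* recovery cost *$\delta(Q)\in[0,\infty]$ is the infimum of all $\delta$ such that $(v_{j-1},u)$ is recoverable for all $j$ and all $u>\underline\theta_{a_j}$.*

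Thus an aircraft that is too heavy for a climb of $Q$ can stay on the route and rejoin $Q$ with a fuel deficit of essentially at most $\delta(Q)$. If the limits act as ceilings, this is at most the cost of postponing a climb by one segment, as we show next.

Suppose that $Q$ starts a limited arc $a_i$ on level $h$. For $j\ge i$, let $b_j$ be the arc over $e_j$ from level $h$ to $v_j$. For $i\le j<k$, let $\bar b_j$ be the cruise arc over $e_j$ on level $h$.

▶ **Lemma 4.** *Let Assumption 1 hold. For every limited arc of $Q$, suppose that these arcs exist, that $b_k$ and all $\bar b_j$ are unlimited, and that $u>\underline\theta_{b_j}$ implies $\varphi_{b_j}(u)\ge w_j^*$. Let $\delta\ge0$ satisfy, in each case,*
$$\varphi_{b_{j+1}}(\varphi_{\bar b_j}(u))\ge\varphi_{a_{j+1}}(\varphi_{b_j}(u))-\delta\qquad(i\le j<k,\ u>\underline\theta_{b_j}).$$
*Then $\delta(Q)\le\delta$.*

**Proof.** We show by downward induction on $j$ that every pair on level $h$ at position $j-1$ with weight above $\underline\theta_{b_j}$ is recoverable. Since $b_i=a_i$, this suffices. For $j=k$ there is no such pair.

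Let $j<k$ and $u'>\underline\theta_{b_j}$. We make the move $\bar b_j$ and check that the resulting pair is recoverable. Let $u''\ge\varphi_{\bar b_j}(u')$. If $u''>\underline\theta_{b_{j+1}}$, the induction hypothesis provides a move. Otherwise $b_{j+1}$ is a move. It reaches $v_{j+1}$ with weight at least
$$\varphi_{a_{j+1}}(\varphi_{b_j}(u'))-\delta\ge\varphi_{a_{j+1}}(w_j^*)-\delta=w^*_{j+1}-\delta.$$ ◀

The hardness proof in [5] uses a single climb limit to test for an exact sum. We combine this idea with wind to obtain a gap.

▶ **Theorem 5.** *Fix rationals $\Lambda>0$, $\gamma>0$, $\delta\ge0$, and $0<\varepsilon<1$. Consider instances that satisfy Assumptions 1 and 2, have a single route, three levels, and one limited arc, and in which every flyable $Q$ has $\Lambda(Q)\le\Lambda$ and $\delta(Q)\le\delta$. Given the promise that $\mathrm{OPT}-\pi\le\gamma$, it is NP-hard to find a flyable trajectory $Q$ to $v^{DEST}$ with*
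$$c(Q)-\pi\le(1-\varepsilon)e^{\Lambda}(\gamma+\delta).\tag{2}$$
*Moreover, an algorithm that accesses $c_a$ and $d_a$ only by evaluation needs $2^{\Omega(|A|)}$ evaluations to succeed with probability $1/2$.*

**Proof.** Choose a small rational $0<s<\min\{1,\Lambda,\gamma/2\}$ and a large integer $M$ such that, with $\mu=(\Lambda-s)/M$,
$$(1+\mu)^M(\gamma+\delta-2s)>(1-\varepsilon)e^{\Lambda}(\gamma+\delta).\tag{3}$$
We reduce from Subset Sum [7]. Let $x_1,\dots,x_n$ be positive integers with sum $S$, and let $B\le S$ be the target. Put $\sigma=s/(2S+2)$ and $t^\circ=\sigma(S+B)$.

The levels are $h_0<h_1<h_2$. An arc that ends on $h_0$ burns 2 units of fuel per unit of air distance, and every other arc burns 1. A climb to $h_2$ costs an additional $\gamma-s$. All other level changes are free. Hence $I(w,h,d)=d$, $r=1$, and $\pi=D$. The route has five parts.

1. *Selection.* There are $n$ segments, with all arcs between the levels $h_0$ and $h_1$. On the $i$-th segment, arcs into $h_0$ have air distance $\sigma x_i$, and arcs into $h_1$ have air distance $2\sigma x_i$.
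2. *Detection.* There is one segment. Its arcs end on $h_1$ and have air distance $\sigma+\sigma\max\{0,\sigma-|t-t^\circ|\}$.
3. *Climb.* There is one segment with two arcs. The cruise on $h_1$ has air distance $1+\gamma-s+\delta$. The climb to $h_2$ has air distance 1 and the limit $w^0-(2\sigma S+\sigma+\sigma^2)$.
4. *Amplification.* There are $M$ segments, whose arcs end on $h_1$. On the $i$-th segment the air distance is $1+\mu\max\{0,t-s-i\}$.
5. *Arrival.* One arc of air distance $\sigma$ leads to $v^{DEST}$.

With $\ell_e$ the least air distance over $e$, we have $\pi=\sigma(S+2)+M+1$. Every trajectory has wind sensitivity $\sigma+M\mu\le\Lambda$.

Part 1 burns $2\sigma S$ for every choice of levels. It ends at time $\sigma(S+\sum_{i\in J}x_i)$, where $J$ is the set of segments that end on $h_1$. Part 2 therefore burns $\sigma+\sigma^2$ if $\sum_{i\in J}x_i=B$, and $\sigma$ otherwise. So the climb is flyable exactly if $J$ solves the Subset Sum instance, and the aircraft is then exactly at the limit.

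A heavier aircraft can cruise instead, which burns $\delta$ more than the climb. It rejoins after the next segment, on which both arcs burn the same amount at frozen wind. Hence $\delta(Q)\le\delta$ for every flyable $Q$.

Part 2 ends by time $s$. A trajectory that climbs therefore enters the $i$-th segment of part 4 by time $s+i$, and burns 1 on it. Its total consumption is $\pi+\gamma-s+\sigma(S+1+\sigma)\le\pi+\gamma$.

For a trajectory that does not climb, the lag $t-s-i$ is at least $\gamma+\delta-2s$ at the start of part 4. Each segment multiplies it by $1+\mu$. Consumption is at least duration, and $\pi\le s+M+1$. So this trajectory burns at least $\pi+(1+\mu)^M(\gamma+\delta-2s)$, and by (3) it violates (2).

Thus solvable Subset Sum instances satisfy the promise, and a trajectory with (2) reveals a solution. This proves the first claim.

For the second, take $x_i=2^{i-1}$ and draw $B$ uniformly from $\{0,\dots,2^n-1\}$. Only part 2 depends on $B$. Fix the random bits of the algorithm, and consider the run in which all evaluations in part 2 return $\sigma$. Each such answer is wrong for at most two values of $B$, and the output of this run is correct for at most one value. With $q$ evaluations, the success probability is at most $(2q+1)/2^n$. ◀

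## 3 An Error Bound based on Idealized Vertical Profiles

### 3.1 The state of the art

A *label* is a flyable trajectory together with its final state $(w,t)$. *Label setting* keeps at every node the heaviest label found so far. It repeatedly selects an unexpanded label of minimum key and extends it along all flyable arcs. It stops when it selects the label of $v^{DEST}$. We write ALG for the consumption of that label, and put $\mathrm{ALG}=\infty$ if there is none.

In Dijkstra's algorithm the key is $w^0-w$. In the A* algorithm of [5], the key at $v$ is $w^0-w+I(w,h(v),D(v))$. Our analysis covers both. If A* finds a heavier label at a node that was already expanded, we require that the new label enter the queue.

### 3.2 The bound

Fix $Q$ and $\delta>\delta(Q)$, and call a pair *good* if it is on track or recoverable. The next lemma is the reason why missed climbs do not add up.

▶ **Lemma 6.** *Under Assumption 1, a good pair stays good if its weight is increased, and every good pair at a position $j<k$ has a move to a good pair.*

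**Proof.** The first claim is immediate, and so is the second for recoverable pairs. Let $(v_j,u)$ be on track. If $u>\underline\theta_{a_{j+1}}$, the pair is recoverable. Otherwise $a_{j+1}$ is a move, and Assumption 1 gives $\varphi_{a_{j+1}}(u)\ge\varphi_{a_{j+1}}(w_j^*-\delta)\ge w^*_{j+1}-\delta$. ◀

▶ **Theorem 7.** *Let Assumptions 1 and 2 hold. For every flyable trajectory $Q$ to $v^{DEST}$, label setting satisfies*
$$\mathrm{ALG}-\pi\le e^{\Lambda(Q)}\bigl(c(Q)-\pi+\delta(Q)\bigr).$$

**Proof.** We may assume that $\delta(Q)$ is finite. Fix $\delta>\delta(Q)$ and put
$$B_0=c(Q)-\pi+\delta,\qquad B_j=(1+\lambda_{e_j}/r)B_{j-1},\qquad E_j=B_j-B_0.$$
Then $0\le B_0\le\dots\le B_k\le e^{\Lambda(Q)}B_0$. It suffices to prove $\mathrm{ALG}\le\pi+B_k$, so suppose the contrary. We show the following for $j=0,\dots,k$.

(∗) *At termination, some node $v$ at position $j$ has a label $(w,t)$ such that $(v,u)$ is good for some $u\in[w,w+E_j]$.*

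For $j=0$ we take the initial label. Assume (∗) for some $j<k$.

*Step 1: Completing the label.* By Lemma 6, a sequence of moves leads from $(v,u)$ through good pairs to position $k$. It ends at $v^{DEST}$ with weight at least $w_k^*-\delta$.

Fly the same arcs at the same frozen times, starting with weight $w$. By Assumption 1, this aircraft is never heavier than the one that starts with $u$, so it respects all limits. It is also never lighter by more than $E_j$. Together with the trajectory of the label, we obtain a virtual flight between the airports that burns at most
$$c(Q)+\delta+E_j=\pi+B_j.$$
By Assumption 2, the key of the label is at most $\pi+B_j<\mathrm{ALG}$. Hence the label has been expanded.

*Step 2: Locating the label in time.* Let $L=\sum_{i>j}\ell_{e_i}$. The virtual flight has air distance at least $t+L$. Also, $t+L\ge D$, because $t$ is at least the $\ell$-length of the route of the label. Assumption 2 gives
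$$D\le t+L\le D+B_j/r.$$
The same argument applies to $Q$, which burns at most $\pi+B_j$. It places $t_j^*+L$ in the same interval. Therefore $|t-t_j^*|\le B_j/r$.

*Step 3: Advancing.* Let $a=(v,v')$ be the first move of Step 1. It is flyable for the label, since $w\le u\le\underline\theta_a$. As the label has been expanded, the final label at $v'$ has weight
$$w'\ge\varphi_a(w,t)\ge\varphi_a(u,t_j^*)-E_j-\lambda_{e_{j+1}}B_j/r=\varphi_a(u)-E_{j+1}.$$
By Lemma 6, the weight $\max\{w',\varphi_a(u)\}$ forms a good pair with $v'$. This proves (∗) for $j+1$.

For $j=k$, statement (∗) gives a label at $v^{DEST}$ of weight at least $w_k^*-\delta-E_k$. Thus $\mathrm{ALG}\le\pi+B_k$, a contradiction. ◀

An optimal $Q$ yields (1). By Theorem 5, a polynomial algorithm that improves (1) by a constant factor would imply P = NP. Rearranging (1) gives a bound that can be evaluated after the search.

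▶ **Corollary 8.** *Let Assumptions 1 and 2 hold. If an optimal trajectory $Q$ has $\Lambda(Q)\le\Lambda$ and $\delta(Q)\le\delta<\infty$, then*
$$\mathrm{ALG}-\mathrm{OPT}\le(1-e^{-\Lambda})(\mathrm{ALG}-\pi)+\delta.$$

As an illustration with assumed figures, let $\lambda_e\le\kappa r\ell_e$ with $\kappa=1\%$ per hour. A ten-hour flight then has $\Lambda\le0.1$. A solution that is 5% above $\pi$ is within $0.48\%$ of the optimum, plus the cost of one missed climb.

## 4 An Approximation Scheme for Limits with Tolerance

### 4.1 The state of the art

The instances of Theorem 5 depend on a tiny weight margin. We now allow a tolerance and call a trajectory *$\varepsilon$-flyable* if $w\le\theta_a(t)+\varepsilon$ on all its arcs. We assume that $G$ is acyclic, which is a common preprocessing step in flight planning [6]. Let $n=|V|$ and $m=|A|$, with all nodes reachable from $v^{DEP}$.

We write states as $z=(f,t)$, where $f=w^0-w$ is the fuel burnt, and measure distances in the maximum norm. Arc $a$ adds $g_a(z)=(c_a,d_a)$ to the state. As the unit of time we take an upper bound on the duration of the trajectories of interest. The unit of fuel is arbitrary. With unit $\pi$, an additive error $\varepsilon$ is also a relative error of at most $\varepsilon$. We write $\ell_a=\ell_e$ for an arc over $e$.

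▶ **Assumption 3.** *There is a fixed integer $K\ge1$ such that $\ell_a\le d_a\le K\ell_a$ and $c_a\le K\ell_a$ for every arc. Moreover, $g_a$ is $K\ell_a$-Lipschitz, and $\theta_a$ is $K$-Lipschitz if $a$ is limited.*

Assumptions 1 and 2 are not needed in this section. Evaluating and rounding these functions counts as one step.

Rounding in the style of [8, 13] keeps one label per cell of a grid of states. Each arc can lose one cell width, so the cells need side $O(\varepsilon/n)$, and the running time is $O(mn^2/\varepsilon^2)$. We replace the factor $n^2$ by a polylogarithmic one.

▶ **Theorem 9.** *Let $G$ be acyclic, let Assumption 3 hold, and let $0<\varepsilon<1$. In time $O(m\varepsilon^{-5}\operatorname{polylog}(m/\varepsilon))$, a deterministic algorithm computes an implicitly stored set of $\varepsilon$-flyable trajectories with the following property. For every flyable trajectory of duration at most 1, some member of the set ends at the same node, with weight and time both within $\varepsilon$.*

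*If an optimal trajectory has duration at most 1, the algorithm returns an $\varepsilon$-flyable trajectory to $v^{DEST}$ that burns at most $\mathrm{OPT}+\varepsilon$.*

The hidden constant is $e^{O(K)}$. If all limits are first lowered by $\varepsilon$, the output is flyable, and it is compared with the trajectories that keep a margin of $\varepsilon$.

The tolerance cannot be dropped unless P = NP. Indeed, all durations in the instances of Theorem 5 are bounded by a constant. If the wind is held fixed beyond this horizon, those instances satisfy Assumption 3 with a constant $K$.

### 4.2 Basic framework

The algorithm freezes the arc data on small cells of the state space and solves the following static problem in each cell. The proof is given in Section 4.3.

▶ **Proposition 10.** *Let $H$ be an acyclic graph with $m$ arcs and a source $s$. Each arc carries an integer $x_a\ge0$ and an integer $y_a$ of either sign. Let $N\ge R\ge1$ and $Y\ge1$ be integers with $|y(P)|\le Y$ for all paths $P$.*

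*In time $O(m(N/R)\operatorname{polylog}(mNY))$, one can list for every node $v$ a set of $O(N/R)$ paths from $s$ to $v$, stored implicitly with their totals $x$ and $y$. For every $(s,v)$-path $P$ with $x(P)\le N$, some listed path $P'$ satisfies*
$$|x(P')-x(P)|\le R\quad\text{and}\quad y(P')\le y(P).$$

We use time as $x$, and both fuel and its negative as $y$. This gives one path that burns too little and one that burns too much, and the analysis picks whichever corrects the current error. Keeping both extremes is an idea from the Subset Sum scheme in [9]. Steering by them is a simple case of extremal aiming [12].

Put $C_0=K(K+3)+2$ and $C_1=\lceil(C_0+3)e^{2K}\rceil$, and let
$$q=\lceil4(K+1)C_1/\varepsilon\rceil,\qquad\Delta=1/q,\qquad\zeta=\Delta^2/n,\qquad\eta=2(K+1)C_1\Delta\le\varepsilon/2.$$
Let $\hat g_a(z)$ be $g_a(z)$ with both coordinates rounded up to multiples of $\zeta$. An arc is *open* at $(f,t)$ if $w^0-f\le\theta_a(t)+\eta$. *Cells* are the half-open grid squares of side $\Delta$.

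A label is now a trajectory with a *nominal* state, which is a sum of rounded increments. Labels with nominal time above 2 are discarded at once. Arcs with $\ell_a>1$ are deleted in advance.

■ **Algorithm 1** Approximation of the reachable states.

1. Let $\mathcal L$ contain the empty trajectory, with nominal state $(0,0)$.
2. Repeat steps 3 to 5 for $q$ rounds.
3. For every cell $C$ that contains a label of $\mathcal L$, let $z_C$ be its lower left corner and build a graph $H_C$. It has the arcs of $G$ that are open at $z_C$, with increments $\hat g_a(z_C)$. For every label of $\mathcal L$ with nominal state $z\in C$, it also has an arc with increment $z-z_C$ from a new source to the node of that label.
4. Apply Proposition 10 twice to each $H_C$, with $x=\text{time}/\zeta$, $y=\pm\text{fuel}/\zeta$, $N=(K+2)qn$, and $R=n$. Each listed path extends a label of $\mathcal L$, and its nominal state is $z_C$ plus its total increment. Let $\mathcal L'$ be the set of these labels.
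5. Replace $\mathcal L$ by all extensions of labels of $\mathcal L'$ by one arc. A label with nominal state $z$ may use any arc $a$ that is open at $z$, and receives the state $z+\hat g_a(z)$.
6. Output the sets $\mathcal L'$ of all rounds.

**Proof of Theorem 9.** *Running time.* A label has $\ell$-length at most 2, and hence nominal fuel at most $2K+1$. So there are $O(q^2)$ relevant cells. Since $N/R=O(q)$, the set $\mathcal L'$ has $O(q^3)$ labels per node, and $|\mathcal L|=O(mq^3)$. The graphs $H_C$ of one round therefore have $O(mq^3)$ arcs in total. All their numbers are polynomial in $n$ and $q$. Each of the $q$ rounds takes time $O(mq^4\operatorname{polylog}(mq))$.

*All labels are $\varepsilon$-flyable.* We may discard listed paths with $x>N+R$. A remaining path in $H_C$ has a time increment of at most $(K+3)\Delta$, which also bounds its $\ell$-length. Its fuel increment is at most $\Delta+K(K+3)\Delta+n\zeta\le C_0\Delta$. Thus every arc of a label was evaluated, and found open, at a point within $C_0\Delta$ of the nominal state at its tail.

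Let $E$ be the distance between the true and the nominal state. Along an arc $a$, the quantity $E+C_0\Delta$ grows to at most $(1+K\ell_a)(E+C_0\Delta)+\zeta$. Hence, at all times,
$$E\le e^{2K}(C_0\Delta+n\zeta)\le C_1\Delta.\tag{4}$$
Each arc is therefore open at a point within $2C_1\Delta$ of the true state. Its limit is exceeded by at most $\eta+2(K+1)C_1\Delta=2\eta\le\varepsilon$.

*Every trajectory is approximated.* Let $Q$ be flyable with duration at most 1, so that $\ell(Q)\le1$. Cut $Q$ into pieces, each consisting of a maximal subpath $P$ with $\ell(P)\le\Delta$ and one further arc. The subpath may be empty, and the last piece has no further arc. There are at most $q$ pieces.

Suppose that at the start of a piece, $\mathcal L$ has a label at the current node of $Q$ whose nominal state is within $E$ of the state of $Q$. Suppose also that $C_0\Delta\le E\le C_1\Delta$. Let $C$ be the cell of this label.

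The states of $Q$ along $P$ are within $E+(K+1)\Delta\le2E$ of $z_C$. So all arcs of $P$ are open at $z_C$. Extending the label by $P$ in $H_C$ gives a state $(\tilde f,\tilde t)$. Its distance from the state $(f^*,t^*)$ of $Q$ at the end of $P$ is at most
$$E'=E+2K\ell(P)E+\Delta^2.$$
The time increment of this path in $H_C$ is at most $\Delta+K\Delta+\Delta^2\le N\zeta$.

Proposition 10 now provides two labels with times within $\Delta^2$ of $\tilde t$ and with fuel values $f^-\le\tilde f\le f^+$. We also have $f^+-f^-\le C_0\Delta\le E'$. Choose the first label if $\tilde f\ge f^*$, and the second otherwise. In both cases its fuel is within $E'$ of $f^*$. Its state is therefore within $E'+\Delta^2$ of $(f^*,t^*)$.

After the further arc $a$, the error is at most
$$(1+K\ell_a)(E'+\Delta^2)+\zeta\le(E+3\Delta^2)\,e^{2K(\ell(P)+\ell_a)}.$$
Starting from $E=C_0\Delta$, all these bounds remain at most $(C_0\Delta+3q\Delta^2)e^{2K}\le C_1\Delta$. In particular, $a$ is open in step 5, and the chosen labels are not discarded.

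By induction, the output has a label at the end node of $Q$ whose nominal state is within $C_1\Delta$ of the state of $Q$. By (4), its true state is within $2C_1\Delta\le\varepsilon$. For the last claim, return the label at $v^{DEST}$ of least nominal fuel and apply (4) again. ◀

### 4.3 Calculation of the lists

The textbook algorithm for Proposition 10 stores at each node a table indexed by $x$. It shifts tables along arcs and merges them by taking the pointwise minimum. With balanced trees a shift is cheap, but the minimum is not, because it may switch between two tables at every index. We replace it by a merge with few switches that is almost as good *on average* around every index.

Let $X$ be an interval of integers. A *table* is a map $T:X\to\{-Y,\dots,4Y\}$. For an integer $b\ge1$, put
$$\psi(z)=\frac1{\cosh(z/(25b))},\qquad\langle T\rangle_\xi=\sum_{i\in X}\psi(i-\xi)\,T[i].$$
For an integer $p\ge1$, a *moment query* returns $\sum_{i\in J}i^jT[i]$ for an interval $J$ and all $j\le p$.

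▶ **Lemma 11.** *Given tables $T_1$ and $T_2$, one can find a table $T$ with $T[i]\in\{T_1[i],T_2[i]\}$ that switches $O(\lceil|X|/b\rceil)$ times between them and satisfies*
$$\langle T\rangle_\xi\le\min\{\langle T_1\rangle_\xi,\langle T_2\rangle_\xi\}+2Y|X|\,25^{-p}\qquad\text{for all }\xi\in\mathbb R.$$
*This takes $O(\lceil|X|/b\rceil\log^2(2bY))$ moment queries.*

**Proof.** Cut $X$ into $\lceil|X|/b\rceil$ blocks of at most $b$ indices. We treat each block $F$ separately and number its indices from 0. Let $U=T_2-T_1$. For $J\subseteq F$, put
$$M_j(J)=\sum_{i\in J}(i/b)^jU[i],\qquad\mu(J)=\max_{1\le j\le p}|M_j(J)|.$$
By symmetry we may assume $S:=M_0(F)\ge0$.

*Large moments give large suffix sums.* Let $J$ be an interval with first index $\alpha$, and let $S_i$ be the sum of $U$ over the suffix of $J$ that starts at $i$. Summation by parts gives
$$M_j(J)=\sum_{i\in J}\omega_iS_i,\qquad\omega_\alpha=(\alpha/b)^j,\qquad\omega_i=(i/b)^j-((i-1)/b)^j\quad(i>\alpha).$$
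The weights are nonnegative and sum to at most 1. Hence some suffix has $|S_i|\ge\mu(J)$.

To find it, fix a maximizing $j$ and the sign of $M_j(J)$. Bisect the range of $i$, always keeping a half of positive weight in which the weighted mean of the signed $S_i$ is largest. By summation by parts, each mean needs $O(1)$ moment queries.

*Choice of an interval.* We find an interval $J\subseteq F$ such that $g=-M_0(J)$ satisfies
$$g\ge0,\qquad\mu(F)\le S+g,\qquad\mu(J)\le3g.\tag{5}$$
If $\mu(F)\le S$, take $J=\emptyset$. Otherwise find a suffix of $F$ whose sum is at least $\mu(F)$ in absolute value. Let $J$ be this suffix if its sum is negative, and the complementary prefix if not. Then $g\ge\mu(F)-S>0$.

As long as $\mu(J)>3g$, apply the same step inside $J$. This at least triples $g$. Since $g$ is an integer and at most $5Yb$, we reach (5) after $O(\log(2bY))$ steps.

Let $\bar J=F\setminus J$. Then $M_0(\bar J)=S+g$ and $\mu(\bar J)\le S+4g$. So both $J$ and $\bar J$ satisfy $\mu\le4|M_0|$. We let $T=T_2$ on $J$ and $T=T_1$ on $\bar J$.

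*Comparison of the averages.* For real $z$ and complex $|u|\le1$, we have
$$|\cosh(z+u)|\ge\operatorname{Re}\cosh(z+u)\ge e^{-1}\cos(1)\cosh z\ge\tfrac16\cosh z.$$
By Cauchy's estimate, the weight of index $i$ of the block in $\langle\cdot\rangle_\xi$ has the form
$$\psi_0\Bigl(1+\sum_{j\ge1}\beta_j(i/b)^j\Bigr),\qquad0<\psi_0\le1,\quad|\beta_j|\le6\cdot25^{-j}.$$
In particular, $\sum_{j\ge1}|\beta_j|\le1/4$ and $\sum_{j>p}|\beta_j|\le25^{-p}/4$.

For $J'\in\{J,\bar J\}$, the weighted sum of $U$ over $J'$ therefore equals
$$\psi_0\Bigl(M_0(J')+\sum_{j=1}^p\beta_jM_j(J')\Bigr)$$
up to an error of $2Y|J'|25^{-p}$. Since $\mu(J')\le4|M_0(J')|$, this expression is nonpositive for $J$ and nonnegative for $\bar J$.

The block contributes the weighted sum over $J$ to $\langle T\rangle_\xi-\langle T_1\rangle_\xi$. It contributes the negative of the weighted sum over $\bar J$ to $\langle T\rangle_\xi-\langle T_2\rangle_\xi$. Summing over all blocks proves the lemma. ◀

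**Proof of Proposition 10.** Delete all arcs with $x_a>N$, and then all nodes that are unreachable from $s$. Put
$$\rho=\lfloor R/3\rfloor,\qquad L=\lceil\ln(144\,mNY)\rceil,\qquad b=\lfloor\rho/(25L)\rfloor.$$
If $b=0$, then $R=O(L)$, and the $O(mN)$ steps of the textbook algorithm are within the time bound. In that case we list a best path for each block of $R$ values of $x$.

Otherwise let $X=\{-\rho,\dots,N+\rho\}$, and choose $p=O(\log(2mNY))$ with $2mY|X|25^{-p}\le1/4$. The tail of $\psi$ satisfies
$$\tau:=\sum_{z\in\mathbb Z,\ |z|>\rho}\psi(z)\le100\,b\,e^{-\rho/(25b)}\le4Ne^{-L}\le\frac1{36mY}.$$

*Tables.* Let $T_s[i]=0$ for $|i|\le\rho$, and $T_s[i]=3Y$ otherwise. Process the other nodes in topological order. For an arc $a=(u,v)$, put $T_a[i]=T_u[i-x_a]+y_a$ if $i-x_a\in X$, and $T_a[i]=3Y$ otherwise. The table $T_v$ is obtained by merging the tables of the arcs into $v$, one after another, with Lemma 11.

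By induction, every entry $T_v[i]$ is of one of two kinds. A *real* entry equals $y(P)$ for an $(s,v)$-path $P$ with $|x(P)-i|\le\rho$, and lies in $[-Y,Y]$. A *blank* entry equals $3Y+y(P)$ for some path $P$ ending in $v$, and lies in $[2Y,4Y]$.

We cut $X$ into intervals of $\rho$ indices, the last possibly shorter. For each interval we list the path of a minimum entry, if that entry is real.

*Correctness.* For an $(s,v)$-path $P$ with $x(P)\le N$, let
$$\Psi(P)=\sum_{i\in X}\psi(i-x(P))\,\bigl(T_v[i]-y(P)\bigr).$$
The empty path has $\Psi\le3Y\tau$.

Now append an arc $a=(u,v)$, and first replace $T_u$ by $T_a$. The terms within distance $\rho$ of the center keep their values, because the table and the center move together. The other terms sum to at most $5Y\tau$ in absolute value, both before and after. So this step adds at most $10Y\tau$.

Each merge then adds at most the error of Lemma 11, and there are at most $m$ merges in all. Hence
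$$\Psi(P)\le(10m+3)Y\tau+\tfrac14<1-5Y\tau.$$
If all entries within distance $\rho$ of $x(P)$ exceeded $y(P)$, then integrality and $\psi(0)=1$ would give $\Psi(P)\ge1-5Y\tau$. So one of these entries is at most $y(P)$. The minimum entry of its interval is then real. Its path $P'$ satisfies $y(P')\le y(P)$ and $|x(P')-x(P)|\le3\rho\le R$.

*Implementation.* We store each table in the leaves of a persistent balanced tree [14], with the total $x$ next to each real entry. Splitting and concatenating such trees creates $O(\log|X|)$ new tree nodes and leaves the operands intact. Constant runs are built by doubling.

Each tree node stores its number of leaves, pending additive offsets for $x$ and $y$, and its minimum entry. It also stores $\sum i^j$ and $\sum i^jT[i]$ for $j\le p$, with indices counted from its first leaf. By the binomial theorem, these values follow from those of the children in $O(p^2)$ operations on numbers of polylogarithmic length.

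Moment queries, range minima, and the passage from $T_u$ to $T_a$ thus take polylogarithmic time. Since $|X|/b=O(LN/R)$, a merge takes time $O((N/R)\operatorname{polylog}(mNY))$. Finally, we record the switches of every merge. The path of an entry is recovered by tracing its index back through them. ◀

## 5 Conclusion

We studied how well the FPP can be approximated. For constant airspeed and monotone performance, label setting satisfies $\mathrm{ALG}-\pi\le e^{\Lambda}(\mathrm{OPT}-\pi+\delta)$. The IVP, introduced in [5] to speed up the search, thus also certifies its result. As long as climb limits are enforced exactly, no polynomial algorithm improves this bound by a constant factor unless P = NP.

With a tolerance on the limits, acyclic instances with Lipschitz data can be solved to any fixed accuracy in near-linear time. We have not implemented this scheme, and its constants and its dependence on $\varepsilon$ are large. It remains to reduce them, and to measure $\Lambda$ and $\delta$ on operational data.

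## References

1. V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.
2. V. Ashvinkumar, A. Bernstein, and A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. In *SODA*, 2025. arXiv:2410.17179.
3. A. Bernstein. Near linear time (1+ε)-approximation for restricted shortest paths in undirected graphs. In *SODA*, 2012.
4. M. Blanco, R. Borndörfer, N. D. Hoàng, A. Kaier, A. Schienle, T. Schlechte, and S. Schlobach. Solving time dependent shortest path problems on airway networks using super-optimal wind. In *ATMOS*, 2016.
5. M. Blanco, R. Borndörfer, and P. Maristany de las Casas. An A* algorithm for flight planning based on idealized vertical profiles. In *ATMOS*, 2022.
6. R. Euler, P. Maristany de las Casas, and R. Borndörfer. Logic-constrained shortest paths for flight planning. arXiv:2412.13235, 2024.
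7. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
8. R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42, 1992.
9. H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *Journal of Computer and System Sciences*, 66(2):349–370, 2003.
10. A. N. Knudsen, M. Chiarandini, and K. S. Larsen. Vertical optimization of resource dependent flight paths. In *ECAI*, pages 639–645, 2016.
11. A. N. Knudsen, M. Chiarandini, and K. S. Larsen. Heuristic variants of A* search for 3D flight planning. In *CPAIOR*, pages 361–376, 2018.
12. N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.
13. D. H. Lorenz and D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Operations Research Letters*, 28(5):213–219, 2001.
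14. E. W. Myers. Efficient applicative data types. In *POPL*, pages 66–75, 1984.
15. T. Zeitz. NP-hardness of shortest path problems in networks with non-FIFO time-dependent travel times. *Information Processing Letters*, 179:106287, 2023.
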